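# HOW SHORT CAN JOINT CONFIDENCE BANDS FOR GROUP-SPECIFIC QUANTILE EFFECTS BE?

Claude

*Autonomous unpublished manuscript*

We study joint confidence bands for the $G$ group-specific effects in the model of Chetverikov, Larsen, and Palmer (2016), at a single quantile and with $N\ge G^{2/3}$ observations per group. A band is honest if it is asymptotically valid uniformly over a nonparametric class of within-group distributions and over arbitrary dependence inside clusters of about $G^\gamma$ groups. We find the shortest length of an honest band, to first order and for all but a vanishing fraction of groups, when the groups are in fact independent and follow a given smooth parametric model with continuously distributed group-specific parameters. The length is an explicit function of $\gamma$ and of the efficiency $\kappa$ of optimally weighted quantile regression relative to maximum likelihood. For $\gamma\le 1/4$, an honest band can be as short as the best parametric band if and only if $\kappa\ge1/3$. For median effects in Gaussian regression, it can if and only if $\gamma\le2/\pi$.

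KEYWORDS: Quantile regression, grouped data, simultaneous inference, clustering, efficiency bound.

## 1. INTRODUCTION

STUDIES BASED ON GROUPED DATA often report an effect for every school, market, or commuting zone. For the group-specific intercepts $\alpha_{g,1}$ in their quantile model, Chetverikov, Larsen, and Palmer (2016, Appendix D; henceforth CLP) proposed the joint band

$$\hat\alpha_{g,1}\pm c^M\sqrt{I_g/N},\qquad g=1,\dots,G. \tag{1}$$

Here $\hat\alpha_{g,1}$ is the quantile regression estimator, $I_g$ is its asymptotic variance, and the critical value $c^M$ is asymptotic to $L=\sqrt{2\log G}$. The band needs no parametric assumptions. For inference on group-level treatments, CLP (Appendix E) also allowed arbitrary dependence inside clusters of groups of bounded size.

In this paper, we ask how far (1) can be shortened while keeping both kinds of robustness, with clusters of size about $G^\gamma$ for any $\gamma\in[0,1]$. We evaluate length when the groups happen to be independent and to follow a smooth parametric model. Let $V_g\le I_g$ be the variance of optimally weighted quantile regression, and let $\kappa_gV_g$ be that of maximum likelihood. Under the assumptions of Section 2, we show that the shortest honest half-length is, to first order and for all but a vanishing fraction of groups,

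$$\omega(\kappa_g,\gamma)\,L\sqrt{V_g/N},\qquad \omega(\kappa,\gamma)=\max\{\sqrt\kappa,\ h(\kappa,\gamma)\}, \tag{2}$$

where

$$h(\kappa,\gamma)=\begin{cases}\dfrac{\sqrt{1+\kappa}}{2}, & \gamma\le\dfrac{\kappa}{1+\kappa} &\text{(regime I)},\\[3mm] \dfrac{1-\gamma(1+\kappa)}{2\sqrt{(1-2\gamma)(1-\kappa)}}, & \dfrac{\kappa}{1+\kappa}<\gamma<\dfrac1{3-\kappa}&\text{(regime II)},\\[3mm] \sqrt\gamma, & \gamma\ge\dfrac1{3-\kappa}&\text{(regime III)}.\end{cases} \tag{3}$$

The factor $\sqrt\kappa$ is the best that a researcher could achieve by assuming the parametric model. Robustness is therefore free, to first order, exactly when $h\le\sqrt\kappa$. With bounded clusters this means $\kappa\ge1/3$. For Gaussian medians, for example, (1) is then longer than necessary by the factor $\sqrt{\pi/2}$. At the other extreme, $\omega(\kappa,1)=1$: under unrestricted dependence, nothing can be gained beyond optimal weighting.

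The gain is possible because of the large critical value. A short parametric interval, used only in groups that pass a specification test, threatens joint coverage only if many groups are misspecified, and widespread misspecification can be detected by pooling the groups. Clustering weakens this argument because the evidence of misspecification may be concentrated in rare cluster-level events.

Our work is related to the literature on adaptive confidence bands. Following Low (1997), Genovese and Wasserman (2008, Theorem 2) showed that an honest band for $G$ normal means has expected maximal length of order at least $\sqrt{\log G}$ at every parameter value. Their bound settles the rate but not the constant. Such results led Cai, Low, and Ma (2014) and Armstrong, Kolesár, and Plagborg-Møller (2022) to work with average coverage. Pratt (1961) and Yu and Hoff (2018) shortened intervals under marginal coverage. Armstrong, Kline, and Sun (2025) combined a restricted and an unrestricted estimator of one parameter, and Ling, Li, Guan, and Ignatiadis (2026) did so for many parameters, with empirical Bayes and average coverage. The preprint arXiv:2612.47154 studies the optimal additive excess width of simultaneous intervals for means. Within the CLP model, Melly and Pons (2025) improved the estimation of treatment effects. We are not aware of an earlier derivation of (2).

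We borrow several ideas. The variance $V_g$ is the efficiency bound of Newey and Powell (1990), and our specification statistic is a Hausman (1978) contrast. Hiding alternatives in a sparse mixture, and detecting them by counting exceedances, come from Ingster (1997) and Donoho and Jin (2004). Estimating a square by a product of independent statistics is familiar from Bickel and Ritov (1988).

Section 2 describes the model, Section 3 constructs the band, and Section 4 states the results. Proofs are in Appendix A, and Appendix B states the coupling inequality that they use. We write $P[f]$ for the mean of $f$ under $P$, $e_j$ for the $j$th unit vector, $\phi$ and $\bar\Phi$ for the standard normal density and upper tail, and $|C|$ for the length of an interval $C$.

## 2. MODEL

In this section, we define the processes over which coverage is required and those at which length is evaluated.

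Fix $u\in(0,1)$, a bounded set $\mathcal Z\subset\mathbb R^{d}$, and constants $c_0,C_0,c_1,C_1>0$. Let $\mathcal F$ be the set of laws $P$ of $(z,y)$ on $\mathcal Z\times\mathbb R$ with the following properties:

- (F1) The eigenvalues of $P[zz']$ are at least $c_0$.
- (F2) $P(y\le z'\alpha(P)\mid z)=u$ for some vector $\alpha(P)$.
- (F3) Given $z$, $y$ has a density that is at least $c_0$ at $z'\alpha(P)$. Within distance $c_0$ of that point, the density is continuously differentiable, and both it and its derivative are bounded by $C_0$ in absolute value.

Group $g$ has covariates $x_g$, integrable instruments $w_g$, and an unobserved random law $P_g\in\mathcal F$. Its effect $\alpha_{g,1}=\alpha_1(P_g)$ is the first component of $\alpha(P_g)$ and satisfies

$$\alpha_{g,1}=x_g'\beta+\varepsilon_g,\qquad E[w_g\varepsilon_g]=0. \tag{4}$$

We observe $(x_g,w_g)$ and a sample $(z_{ig},y_{ig})$, $i=1,\dots,N$. The groups are partitioned into $M$ known clusters. The largest has $S$ groups, and $\gamma=\log S/\log G$, which may vary with $G$.

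ASSUMPTION 1—Design: (i) *All variables are independent across clusters.* (ii) *For each $g$, given $(x_g,w_g,P_g)$, the sample of group $g$ is i.i.d. from $P_g$.*

ASSUMPTION 2—Growth: *$G\to\infty$, $N\ge G^{2/3}$, and $MS\le C_1G$.*

Assumption 1 follows CLP's Assumption 1′(i)–(ii). We condition on $P_g$ so that group-level unobservables may affect the whole within-group distribution. The restriction on $N$ is implied by CLP's growth condition. The last restriction says that the largest cluster is comparable to the average one.

Let $\mathcal P_G$ be the set of processes satisfying (4) and Assumption 1. Fix $\tau\in(0,1)$. A band, that is, a collection of intervals $C_g$ computed from the data, is *honest* if

$$\liminf_{G\to\infty}\ \inf_{\mathbb P\in\mathcal P_G}\mathbb P(\alpha_{g,1}\in C_g\text{ for all }g)\ge1-\tau .$$

The researcher also has a working model. It consists of conditional densities $r_\eta(y\mid z)>0$, indexed by a bounded open convex set $\Theta\subset\mathbb R^k$, whose $u$th quantiles are $z'\alpha(\eta)$. Let $\ell_\eta=\log r_\eta$ and $f_\eta(z)=r_\eta(z'\alpha(\eta)\mid z)$, and let dots denote derivatives in $\eta$. For a law $\nu$ of $z$, put $R=\nu\otimes r_\eta$ and define

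$$A=\nu[f_\eta^2zz'],\qquad \varphi=e_1'A^{-1}zf_\eta(z)\big(u-1\{y\le z'\alpha(\eta)\}\big),\qquad V=R[\varphi^2]=u(1-u)e_1'A^{-1}e_1, \tag{5}$$

$$\mathcal I=R[\dot\ell_\eta\dot\ell_\eta'],\qquad \zeta=\mathcal I^{-1}\dot\alpha_1(\eta),\qquad \psi=\zeta'\dot\ell_\eta,\qquad \kappa=R[\psi^2]/V. \tag{6}$$

Thus $\varphi$ and $\psi$ are the influence functions of optimally weighted quantile regression and of maximum likelihood. Fix a compact set $H\subset\Theta$, and let $n_0=\lceil N/\log N\rceil$.

ASSUMPTION 3—Working Model: *For all $z\in\mathcal Z$ and $\eta\in\Theta$:*

(i) *$\ell_\eta$ is twice continuously differentiable in $\eta$, and $\|\dot\ell_\eta\|+\|\ddot\ell_\eta\|\le D(z,y)$, where $D\ge1$ and $\int e^{c_1D}r_\eta\,dy\le C_1$.*

(ii) *$\alpha(\cdot)$ has bounded continuous first and second derivatives, $f_\eta(z)$ is $C_1$-Lipschitz in $\eta$, and $r_\eta$ satisfies* (F3) *with constants $(2c_0,C_0/2)$.*

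(iii) *If the eigenvalues of $\nu[zz']$ are at least $c_0/2$, then those of $\mathcal I$ are at least $c_1$, and $c_1\le\kappa\le1-c_1$.*

(iv) *Some estimator $\check\eta\in\Theta$ based on $n_0$ observations satisfies $\|\check\eta-\eta\|\le N^{-9/20}$ with probability at least $1-C_1N^{-6}$ under every $\nu\otimes r_\eta\in\mathcal F$ with $\eta\in H$.*

ASSUMPTION 4—Benchmark: *The process $\mathbb P_0\in\mathcal P_G$ has independent groups and $P_g=\nu_g\otimes r_{\eta_g}$, with $\nu_g$ nonrandom. Given $(x_g,w_g)$, the vector $\eta_g$ is supported on a cube $H_g\subset H$, which may depend on $(x_g,w_g)$, and has a density between $c_1$ and $C_1$ there.*

We write $V_g$ and $\kappa_g$ for (5)–(6) evaluated at $(\nu_g,\eta_g)$, and $\omega_g=\omega(\kappa_g,\gamma)$.

EXAMPLE—Gaussian Regression: Let the first component of $z$ be one, and let $y=z'b+\sigma e$ with $e\sim N(0,1)$ independent of $z$. Let $\eta=(b,\sigma)$ range over a bounded box with $\sigma$ bounded away from zero. Assumption 3 holds for suitable constants, with $D$ proportional to $1+y^2$ and with least squares as the estimator (replaced by a fixed point when it falls outside $\Theta$). Here $V_g=I_g$, so $\omega_g$ is the limiting ratio of the optimal length to that of (1). If $q_u$ is the $u$th standard normal quantile and $\Sigma^{11}=e_1'\nu[zz']^{-1}e_1\ge1$, then

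$$\kappa=\frac{\phi(q_u)^2}{u(1-u)}\Big(1+\frac{q_u^2}{2\Sigma^{11}}\Big).$$

At the median, $\kappa=2/\pi$ for every design.

## 3. CONFIDENCE BAND

In this section, we construct a band that attains (2). Let $\Delta=N^{-2/5}$ and

$$a=\max\Big\{\gamma,\frac\kappa{1+\kappa}\Big\},\qquad \mu=\max\Big\{\frac{1-2a}{1-\kappa},\,a\Big\}^{1/2},\qquad s=\mu\sqrt{1-\kappa}. \tag{7}$$

Split each group's sample into two pilot samples of size $n_0$ and two main samples of size $n=\lfloor N/2-n_0\rfloor$. Let $E_{2n}$ denote the average over both main samples. Steps 1 and 2 are carried out separately in each group.

*Step 1: Fit the working model.* Compute $\check\eta$ from the first pilot sample, and let $\check\nu$ be the empirical law of $z$ in the second. If $\check\nu[zz']$ has an eigenvalue below $c_0/2$, the group fails and we set $W_g=0$. Otherwise evaluate (5)–(7) and $\omega$ at $(\check\nu,\check\eta)$, and let $\bar\psi$ be $\psi$ clipped at $\pm\log^2N$. The candidate interval is

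$$\bar C_g=\bar\alpha_g\pm(\omega L+L^{1/2})\sqrt{V/(2n)},\qquad \bar\alpha_g=\alpha_1(\check\eta)+E_{2n}[\bar\psi].$$

*Step 2: Check the group.* With $e_0=0$, define for $j=0,\dots,d$

$$\Psi_j=zf_{\check\eta}(z)\big(u-1\{y\le z'(\alpha(\check\eta)+N^{-1/4}e_j)\}\big)+N^{-1/4}Ae_j,$$

and let

$$X=(X_1,X_2)'=\Big(\frac{\varphi-\bar\psi}{\sqrt{(1-\kappa)V}},\ \frac{\bar\psi}{\sqrt{\kappa V}}\Big)'.$$

The *test functions* are the entries of $\Psi_0,\dots,\Psi_d$, of $X$, and of $XX'-I_2$. Let $T_1$ and $T_2$ be $\sqrt n$ times the averages of $X_1$ in the two main samples. The group *passes* if $|E_{2n}[f]|\le\Delta$ for every test function $f$ and $\max\{|T_1|,|T_2|\}\le L^{1/4}$. Whether or not it passes, set

$$W_g=\tfrac12G^{-a}\,\mathrm{sign}(T_1T_2)\,1\big\{\min\{|T_1|,|T_2|\}>sL/\sqrt2\big\}.$$

*Step 3: Check all groups together.* Let $Y_m$ be the sum of $W_g$ over cluster $m$. Set $C_g^*=\bar C_g$ if group $g$ passes and

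$$\sum_{m=1}^M(Y_m+Y_m^2)\le L. \tag{8}$$

Otherwise set $C_g^*=\mathbb R$.

The mean of $W_g$ is nonnegative under every $P_g$, so misspecification in one group cannot offset that in another. The squares in (8) play the role of a clustered variance estimator.

## 4. ASYMPTOTIC THEORY

In this section, we state the lower bound, show that it is attained, and determine when robustness is free.

THEOREM 1—Lower Bound: *Let Assumptions 2–4 hold, and let $\{C_g\}$ be any honest band. Then for all $\lambda\in(0,1)$ and $\iota>0$,*

$$\liminf_{G\to\infty}\ \mathbb P_0\Big(|C_g|\ge2\lambda\,\omega_gL\sqrt{V_g/N}\ \text{ for at least }(1-\iota)G\text{ groups}\Big)\ge1-\tau .$$

*If the band is only required to have asymptotic coverage $1-\tau$ under $\mathbb P_0$, the same holds with $\sqrt{\kappa_g}$ in place of $\omega_g$.*

REMARK 1: The band may be designed with full knowledge of $\mathbb P_0$. The proof uses coverage under only one other process for each $G$ and $\lambda$, and that process has the same $\beta$. The probability $1-\tau$ cannot be raised, since an honest band may be empty with probability $\tau$.

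THEOREM 2—Attainment: *Let Assumptions 2 and 3 hold.*

(i) *$\sup_{\mathbb P\in\mathcal P_G}\mathbb P(\alpha_{g,1}\notin C_g^*\text{ for some }g)\to0$.*

(ii) *Under Assumption 4, for every $\lambda>1$, the fraction of groups with $|C_g^*|>2\lambda\,\omega_gL\sqrt{V_g/N}$ converges to zero in $\mathbb P_0$-probability.*

(iii) *Under Assumption 4, there is a band with half-lengths $(1+o_p(1))\sqrt{\kappa_g}\,L\sqrt{V_g/N}$, uniformly in $g$, whose coverage under $\mathbb P_0$ tends to one.*

REMARK 2: By part (i), intersecting $\{C_g^*\}$ with any other band costs no asymptotic coverage. In particular, the intersection with (1) is valid wherever (1) is valid in $\mathcal P_G$, and it is never longer. If the other band is honest and has lengths $O(L/\sqrt N)$, the intersection is also first-order optimal for the average of the lengths divided by (2).

COROLLARY 1—When Robustness Is Free: *Let $\kappa\in(0,1)$.* (i) *If $\gamma\le1/4$, then $\omega(\kappa,\gamma)=\sqrt\kappa$ if and only if $\kappa\ge1/3$.* (ii) *If $\kappa\ge(3-\sqrt5)/2\approx0.382$, then $\omega(\kappa,\gamma)=\sqrt\kappa$ if and only if $\gamma\le\kappa$.*

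Table I evaluates $\omega$ in the Gaussian example.

TABLE I

OPTIMAL LENGTH RELATIVE TO (1) IN GAUSSIAN REGRESSION WITH $\Sigma^{11}=1$

| $u$ | $\kappa$ | Parametric | $\gamma=0$ | $\gamma=1/3$ | $\gamma=1/2$ | $\gamma=3/4$ | $\gamma=1$ |
|---|---|---|---|---|---|---|---|
| 0.5 | 0.64 | 0.80 | 0.80 | 0.80 | 0.80 | 0.87 | 1 |
| 0.1 | 0.62 | 0.79 | 0.79 | 0.79 | 0.79 | 0.87 | 1 |
| 0.01 | 0.27 | 0.52 | 0.56 | 0.58 | 0.71 | 0.87 | 1 |
| 0.001 | 0.07 | 0.26 | 0.52 | 0.58 | 0.71 | 0.87 | 1 |

REMARK 3: The results have three limitations. First, they are first order in $\sqrt{\log G}$. The tuning constants in Section 3 were chosen for the proofs, and we make no claim about gains at moderate $G$. Second, they concern typical and average length at one quantile, and do not determine the optimal length of the longest interval. Third, in regimes II and III the lower bound uses the fact that Assumption 1(ii), like CLP's Assumption 1′(ii), restricts only the marginal law of each group. A narrower model of within-cluster dependence might permit shorter bands.

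## APPENDIX A: PROOFS

We begin with five lemmas and then turn to the results of Section 4. Throughout, $G$ is large, $\rho=L/\sqrt N$, and $\xi=\varphi-\psi$. Positive constants $c,C$ may differ from line to line. All constants and order symbols are uniform in $g$, in $\gamma$, and in the laws and parameter values under consideration.

### Preliminary Lemmas

Assumptions 2 and 3 are in force in every lemma.

LEMMA 1: *Let the eigenvalues of $\nu[zz']$ be at least $c_0/2$, and let $R=\nu\otimes r_\eta$.*

(i) *For $\|\tilde\eta-\eta\|\le c$, $\ r_{\tilde\eta}/r_\eta=1+(\tilde\eta-\eta)'\dot\ell_\eta+O(\|\tilde\eta-\eta\|^2)$ in $L^2(R)$. The quantities $A,A^{-1},\mathcal I,\zeta,V,\kappa$ are bounded and Lipschitz in $\eta$, and $V\ge c$.*

(ii) *Under $R$, $\varphi$ and $\dot\ell_\eta$ have mean zero given $z$. Moreover, $R[\xi\dot\ell_\eta]=0$, $R[\xi^2]=(1-\kappa)V$, and $\dot\alpha_1'\zeta=\zeta'\mathcal I\zeta=\kappa V$.*

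PROOF: By Taylor's theorem, the remainder in (i) is at most $\|\tilde\eta-\eta\|^2D^2e^{\|\tilde\eta-\eta\|D}$, which gives the expansion. Together with $\|\dot\ell_{\tilde\eta}-\dot\ell_\eta\|\le D\|\tilde\eta-\eta\|$, this shows that $\mathcal I$ is Lipschitz. The rest of (i) follows from Assumption 3(ii)–(iii).

Differentiating $\int r_\eta\,dy=1$ and $\int_{-\infty}^{z'\alpha(\eta)}r_\eta\,dy=u$ gives $R[\dot\ell_\eta\mid z]=0$ and

$$R\big[(u-1\{y\le z'\alpha(\eta)\})\dot\ell_\eta'\mid z\big]=f_\eta(z)z'\dot\alpha(\eta). \tag{9}$$

Hence $R[\varphi\dot\ell_\eta]=\dot\alpha_1=R[\psi\dot\ell_\eta]$, and (ii) follows. *Q.E.D.*

LEMMA 2: *Fix $K>0$ and $\nu$ satisfying* (F1)*, and write $R_\eta=\nu\otimes r_\eta$. For $\eta\in H$ and $|\theta|\le K\rho$, there is a law $R_{\eta,\theta}\in\mathcal F$ such that $R_{\eta,0}=R_\eta$ and*

$$\alpha_1(R_{\eta,\theta})=\alpha_1(\eta)+\theta(1-\kappa)V. \tag{10}$$

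*For $\tilde\eta\in H$ with $\|\tilde\eta-\eta\|\le K\rho$, let $\mathcal L=dR_{\tilde\eta,\theta}^N/dR_\eta^N$ and*

$$q=\rho^{-2}\big\{\theta^2(1-\kappa)V+(\tilde\eta-\eta)'\mathcal I(\tilde\eta-\eta)\big\},$$

*with $\kappa,V,\mathcal I$ evaluated at $\eta$. Then, under $R_\eta^N$,*

$$\mathcal L=G^{-q+o_p(1)},\qquad E[\mathcal L^p]=G^{p(p-1)q+o(1)}\quad\text{for }p\in[1,2].$$

PROOF: Let $\chi_0(x)=(u-1\{x\le u\})/(u(1-u))$. Let $\chi$ be its convolution with a smooth symmetric probability kernel rescaled to have support $[-N^{-1/4},N^{-1/4}]$. Then $\chi$ is bounded and its derivative is $O(N^{1/4})$. The integral $\bar\chi(x)=\int_0^x\chi$ satisfies $\bar\chi(1)=0$ and $\bar\chi(x)=-1+O(|x-u|+N^{-1/4})$.

Put $\eta^\circ=\eta-\theta\zeta\in\Theta$ and $\alpha^*=\alpha(\eta^\circ)+\theta^*u(1-u)A^{-1}e_1$, with $\theta^*$ chosen so that $\alpha_1^*$ equals the right side of (10). Since $\alpha_1(\eta^\circ)=\alpha_1(\eta)-\theta\kappa V+O(\theta^2)$, we have $\theta^*=\theta+O(\theta^2)$. Let $F$ be the conditional distribution function of $r_{\eta^\circ}$. Define $R_{\eta,\theta}$ to have design $\nu$ and conditional density

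$$r_{\eta^\circ}(y\mid z)\big\{1+\vartheta(z)\chi(F(y\mid z))\big\},\qquad \vartheta(z)=\frac{u-F(z'\alpha^*\mid z)}{\bar\chi(F(z'\alpha^*\mid z))}.$$

Its distribution function is $F+\vartheta\bar\chi(F)$, which equals $u$ at $z'\alpha^*$. This proves (10). Also,

$$\vartheta(z)=\theta u(1-u)f_\eta(z)z'A^{-1}e_1+o(\rho).$$

Near the quantile, the perturbation changes the density by $O(\rho)$ and its derivative by $O(\rho N^{1/4})=o(1)$. The slack in Assumption 3(ii) therefore gives $R_{\eta,\theta}\in\mathcal F$.

Let $\Lambda=\log(dR_{\tilde\eta,\theta}/dR_\eta)$. By Lemma 1(i), $|\Lambda|\le C\rho D$ and

$$\Lambda=(\tilde\eta-\eta)'\dot\ell_\eta-\theta\psi+\theta\varphi+o(\rho)D+O(\rho)1\{|y-z'\alpha(\eta)|\le CN^{-1/4}\}.$$

By Lemma 1(ii), $R_\eta[\Lambda^2]=(q+o(1))\rho^2$. Moreover,

$$R_\eta[e^{p\Lambda}]=1+pR_\eta[\Lambda]+p^2R_\eta[\Lambda^2]/2+O(\rho^3).$$

Taking $p=1$ gives $R_\eta[\Lambda]=-(q+o(1))\rho^2/2$. Since $N\rho^2/2=\log G$, the moment formula follows. The formula for $\mathcal L$ follows from Chebyshev's inequality, because $\log\mathcal L$ has variance $O(\log G)$. *Q.E.D.*

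LEMMA 3: *Let $\kappa\in(0,1)$ and $\gamma\in[0,1]$.*

(i) *$h=(\mu+a/\mu)/2$, $\ 1/3\le\mu^2\le1$, and $2a+s^2\ge1$, with equality in the last relation in regimes I and II.*

(ii) *If $t,v,\delta\ge0$ and $\sqrt\kappa\,v+\sqrt{1-\kappa}\,t\ge h+\delta$, then $t^2+v^2\ge a+(s-t)_+^2+\delta$.*

(iii) *The numbers $v_*=\mu\sqrt\kappa$ and $t_*=(a+s^2-v_*^2)/(2s)$ satisfy*

$$\sqrt\kappa\,v_*+\sqrt{1-\kappa}\,t_*=h,\qquad t_*^2+v_*^2=a+(s-t_*)^2\in[1/12,1],\qquad s/2\le t_*\le s.$$

*In regime I, $t_*=s/2$. In regime III, $t_*=s$.*

PROOF: We have $a=\kappa/(1+\kappa)$ in regime I and $a=\gamma$ otherwise. We have $\mu^2=a$ in regime III and $\mu^2=(1-2a)/(1-\kappa)$ otherwise. Part (i) follows by substitution and from $\max\{1-2a,a\}\ge1/3$.

For (ii), add the inequalities $t^2-(s-t)_+^2\ge2st-s^2$ and $v^2\ge2v_*v-v_*^2$. Since $s^2+v_*^2=\mu^2$,

$$t^2+v^2-(s-t)_+^2\ge2\mu(h+\delta)-\mu^2=a+2\mu\delta\ge a+\delta.$$

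The identities in (iii) follow by substitution. The inequality $t_*\le s$ is equivalent to $a\le\mu^2$, which holds with equality in regime III. The inequality $t_*\ge s/2$ is equivalent to $a\ge\kappa\mu^2$. This follows from $a\ge\kappa/(1+\kappa)$, with equality in regime I. Hence $\mu^2/4\le t_*^2+v_*^2\le\mu^2$. *Q.E.D.*

In the next lemma we condition on $P=P_g$ and on the pilot samples of group $g$ alone, and suppose that the group has not failed in Step 1. The quantities in (5)–(7) take their fitted values. Call $P$ *close* if $|P[f]|\le2\Delta$ for every test function $f$, and put $b=\sqrt{2n}\,P[X_1]$.

LEMMA 4: (i) *If $P$ is close, there is $Z\sim N(0,I_2)$ such that, outside an event of probability $O(G^{-4})$,*

$$\frac{T_1+T_2}{\sqrt2}=b+Z_1+o(1),\qquad \sqrt{\frac{2n}V}\,\big(\bar\alpha_g-\alpha_1(P)\big)=\sqrt\kappa\,Z_2-\sqrt{1-\kappa}\,b+o(1). \tag{11}$$

(ii) *For every $P\in\mathcal F$, $E[W_g]\ge0$ and*

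$$\Pr\big(g\text{ passes and }\alpha_1(P)\notin\bar C_g\big)\le e^{-L}\big(G^{-1}+E[W_g]\big)+CG^{-4}.$$

PROOF: *Step 1*. We first prove (i). Let $\Xi(\alpha)=P[zf_{\check\eta}(z)(u-1\{y\le z'\alpha\})]$, and let $f_P(z)$ be the conditional density of $P$ at its $u$th quantile. By (F3), for small $\|x\|$,

$$\Xi(\alpha(P)+x)=-Jx+O(\|x\|^2),\qquad J=P[f_{\check\eta}f_Pzz'], \tag{12}$$

and the eigenvalues of $J$ are at least $c$. For each unit vector $e$, the function $t\mapsto-e'\Xi(\alpha(P)+te)$ is nondecreasing. Thus $\|\Xi(\alpha(P)+x)\|\ge c\min\{\|x\|,1\}$ for all $x$.

If $P$ is close, $P[\Psi_0]=O(\Delta)$ gives $\alpha(\check\eta)-\alpha(P)=O(\Delta)$. Then $P[\Psi_j]=O(\Delta)$ and (12) give $A-J=O(N^{1/4}\Delta)$. Therefore

$$P[\varphi]=e_1'A^{-1}\Xi(\alpha(\check\eta))=\alpha_1(P)-\alpha_1(\check\eta)+O(N^{-11/20}),$$

and so

$$\bar\alpha_g-\alpha_1(P)=(E_{2n}-P)[\bar\psi]-P[\varphi-\bar\psi]+o(N^{-1/2}).$$

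The vector $X$ is bounded by $C\log^2N$ and has covariance $I_2+O(\Delta)$. Apply Theorem 3 to $\sqrt{2n}(E_{2n}-P)[X]$ with accuracy $\Delta$, standardize the resulting Gaussian vector to obtain $Z$, and discard the event $\|Z\|>\log N$. This gives (11).

*Step 2*. We next bound the probability of an error. The two main samples are independent and identically distributed, so

$$E[W_g]=\tfrac12G^{-a}\Gamma^2\ge0,\qquad \Gamma=\Pr(T_1>y_0)-\Pr(T_1<-y_0),\qquad y_0=sL/\sqrt2. \tag{13}$$

The test functions are bounded by $C\log^4N$. By Hoeffding's inequality, a group whose law is not close passes with probability $O(G^{-4})$. So assume that $P$ is close.

Put $t=|b|/L$, $v=|Z_2|/L$, and $\delta=L^{-1/2}/2$. If (11) holds, the group passes, and $\alpha_1(P)\notin\bar C_g$, then

$$|Z_1|\ge Lt-2L^{1/4},\qquad \sqrt\kappa\,v+\sqrt{1-\kappa}\,t\ge\omega+\delta.$$

Let $q=1$ if $t\le\delta/2$, and $q=a+(s-t)_+^2$ otherwise. The second inequality implies $t^2+v^2\ge q+\delta$. In the first case this holds because $\omega\ge\sqrt\kappa$ forces $v\ge1+\delta/2$. In the second case it is Lemma 3(ii).

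Hence $\|Z\|\ge L\sqrt{q+\delta}-2L^{1/4}$. Since $\Pr(\|Z\|\ge x)=e^{-x^2/2}$ and $q\le2$, this event has probability at most

$$G^{-q}\exp\big(-L^{3/2}/4+4L^{5/4}\big)\le e^{-3L}G^{-q}. \tag{14}$$

This proves (ii) when $t\le\delta/2$.

*Step 3*. Let $t>\delta/2$, so that $b_0=|b|/\sqrt2-1\ge1$. Applying Theorem 3 to one main sample as in Step 1,

$$|\Gamma|\ge\bar\Phi(y_0-b_0)-\bar\Phi(y_0+b_0)-O(G^{-4})\ge\tfrac12\bar\Phi\big(L(s-t)_+/\sqrt2+1\big)-O(G^{-4}).$$

The second inequality uses $\bar\Phi(y_0+b_0)/\bar\Phi(y_0-b_0)\le\bar\Phi(1)/\bar\Phi(-1)<1/2$, which follows from log-concavity. As $s\le1$, the usual lower bound for the normal tail gives

$$|\Gamma|\ge cL^{-1}e^{-L/\sqrt2}G^{-(s-t)_+^2/2}.$$

By (13), $E[W_g]\ge e^{-2L}G^{-q}$. Together with (14), this proves (ii). *Q.E.D.*

LEMMA 5: *Let Assumption 4 hold. Under $\mathbb P_0$:*

(i) *With probability $1-O(G^{-4})$, group $g$ does not fail in Step 1, $P_g$ is close, $b=O(\Delta)$, and the fitted $(V,\kappa)$ equal $(V_g,\kappa_g)+o(1)$.*

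(ii) *Group $g$ passes with probability $1-o(1)$.*

(iii) *$E[W_g]=o(G^{-1})$ and $E[W_g^2]\le CG^{-1}$.*

PROOF: Use Assumption 3(iv), and apply Hoeffding's inequality to the second pilot sample given the first. With probability $1-O(G^{-4})$, we have $\|\check\eta-\eta_g\|\le N^{-9/20}$, and the means under $\check\nu$ and $\nu_g$ of

$$zz',\qquad f_{\check\eta}^2zz',\qquad \int\dot\ell_{\check\eta}\dot\ell_{\check\eta}'r_{\check\eta}\,dy$$

differ by $O(N^{-9/20})$. Condition on $P_g$ and on such pilot samples. The remaining event contributes $O(G^{-4})$ to the moments in (iii).

Let $\bar R=\nu_g\otimes r_{\check\eta}$. By (9), the second moments of $(\varphi,\dot\ell_{\check\eta})$ under $\bar R$ and under $\check\nu\otimes r_{\check\eta}$ differ by $O(N^{-9/20})$. Their first moments vanish under both. Lemma 1 then gives

$$P_g[\xi]=(\eta_g-\check\eta)'\bar R[\xi\dot\ell_{\check\eta}]+O(N^{-9/10})=O(N^{-9/10}).$$

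Since $|\psi|\le CD$, clipping changes the first two moments by $O(N^{-1})$. Thus $b=O(\Delta)$, and by Lemma 1(i), $P_g[X]$ and $P_g[XX'-I_2]$ are $O(N^{-9/20})$. So is $P_g[\Psi_j]$, by (12) and $J=A+O(N^{-9/20})$. Lemma 1(i) also gives the claim about $(V,\kappa)$. This proves (i). Since $N^{-9/20}=o(\Delta)$ and $T_1,T_2=O_p(1)$, part (ii) follows from Hoeffding's inequality.

By Theorem 3, outside an event of probability $O(G^{-4})$, $T_1$ is within $C\Delta$ of a centered normal variable with variance $1+O(\Delta)$. Therefore both tail probabilities in (13) equal

$$\bar\Phi(y_0)\big(1+O(L^2\Delta)\big)+O(G^{-4}),$$

where $\bar\Phi(y_0)\le G^{-s^2/2}$. It follows that

$$E[W_g]\le CL^4\Delta^2G^{-a-s^2}+O(G^{-4}),\qquad E[W_g^2]\le CG^{-2a-s^2}+O(G^{-4}).$$

By Lemma 3(i), $2a+s^2\ge1$, and hence $a+s^2\ge1/2$. By Assumption 2, $\Delta^2\le G^{-8/15}$. This proves (iii). *Q.E.D.*

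### Proofs of Theorems

PROOF OF THEOREM 1: We construct a process in $\mathcal P_G$ whose data are indistinguishable from those of $\mathbb P_0$, and show that coverage under it requires long intervals. Fix $\lambda\in(0,1)$ and let $\delta=(1-\lambda^2)/36$.

*Step 1: One group.* With $\nu=\nu_g$, define the following functions of $\eta\in H$:

$$\theta=\frac{\lambda t_*\rho}{\sqrt{(1-\kappa)V}},\qquad \epsilon=G^{t_*^2+v_*^2-1-\delta}=G^{a+(s-t_*)^2-1-\delta}\le G^{-\delta}.$$

Let $Q_g$ be the following law for group $g$. Draw $(x_g,w_g,\eta_g)$ as under $\mathbb P_0$. Draw a label $j_g\in\{0,1,-1\}$ with probabilities $1-2\epsilon,\epsilon,\epsilon$. Set $P_g=R_{\eta_g,j_g\theta}$ and sample i.i.d. from $P_g$. By (10), the conditional mean of $\alpha_{g,1}$ given $(x_g,w_g,\eta_g)$ is unchanged, so (4) holds with the same $\beta$.

Let $\mathcal L_\pm=dR_{\eta,\pm\theta}^N/dR_\eta^N$. Set $B=\infty$ in regime I, $B=G^{2st_*-t_*^2}$ in regime II, and $B=0$ in regime III. We claim that, under $R_\eta^N$,

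$$\epsilon E[\mathcal L_\pm1\{\mathcal L_\pm>B\}]\le G^{\gamma-1-\delta+o(1)},\qquad \epsilon^2E[\mathcal L_\pm^21\{\mathcal L_\pm\le B\}]\le G^{-1-2\delta+o(1)}. \tag{15}$$

In regime I, the first expectation is zero. The second is at most $G^{2t_*^2+o(1)}$ by Lemma 2, and (15) follows from $t_*=s/2$ and $2a+s^2=1$.

In regime III, the second expectation is zero, the first is one, and $\epsilon=G^{\gamma-1-\delta}$.

In regime II, take $p=s/t_*\in[1,2]$. Lemma 2 gives $E[\mathcal L_\pm^p]\le G^{s(s-t_*)+o(1)}$. The two expectations are therefore at most

$$B^{1-p}E[\mathcal L_\pm^p]\le G^{-(s-t_*)^2+o(1)}\quad\text{and}\quad B^{2-p}E[\mathcal L_\pm^p]\le G^{s^2-2(s-t_*)^2+o(1)}.$$

Now (15) follows from $a=\gamma$ and $2a+s^2=1$.

*Step 2: Clusters.* Given $(x_g,w_g)$ and $\eta_g=\eta$, the sample has density $\pi=1-2\epsilon+\epsilon\mathcal L_++\epsilon\mathcal L_-$ under $Q_g$, relative to $R_\eta^N$. Put

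$$\pi_1=1-2\epsilon+\epsilon\sum_\pm\mathcal L_\pm1\{\mathcal L_\pm\le B\},\qquad \epsilon_0=G^{\gamma-1-\delta/2}.$$

Let $Q_g^0$ be $Q_g$ reweighted by $\pi_1/(\pi R_\eta^N[\pi_1])$. By (15), $1-\epsilon_0\le R_\eta^N[\pi_1]\le1$, so the weight is at most $1/(1-\epsilon_0)$. Hence $Q_g=(1-\epsilon_0)Q_g^0+\epsilon_0Q_g^1$ for some probability measure $Q_g^1$.

Let $Q$ have independent clusters, each with law

$$(1-\epsilon_0)\bigotimes_gQ_g^0+\epsilon_0\bigotimes_gQ_g^1,$$

where the products run over the groups in that cluster. Every group has marginal law $Q_g$, so $Q\in\mathcal P_G$. The total variation distance between $Q$ and $Q^0=\bigotimes_{g=1}^GQ_g^0$ is at most $M\epsilon_0\le C_1G^{-\delta/2}$. Thus an honest band has coverage at least $1-\tau-o(1)$ under $Q^0$.

Under $Q_g^0$, $(x_g,w_g,\eta_g)$ has its benchmark law, and the sample has conditional density $\pi_1/R_\eta^N[\pi_1]$. By (15), the chi-square divergence of these variables from their benchmark law is at most $G^{-1-\delta}$. Since $(1+G^{-1-\delta})^G\to1$, we obtain the following fact.

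> (∗) Switching any set of groups from $\mathbb P_0$ to $Q_g^0$ changes the joint law of the data and $(\eta_1,\dots,\eta_G)$ by $o(1)$ in total variation.

*Step 3: Coverage.* Let $p_g=Q^0(\alpha_{g,1}\notin C_g\mid\text{data})$ and $\mathcal E=\{\sum_gp_g\le L\}$. Under $Q^0$, the effects are independent given the data. Conditional coverage therefore equals $\prod_g(1-p_g)$, which is at most $e^{-L}$ outside $\mathcal E$. By Step 2 and the definition of $\mathcal E$,

$$\mathbb P_0(\mathcal E)\ge1-\tau-o(1),\qquad \sum_{g=1}^GQ^0(\alpha_{g,1}\notin C_g,\ \mathcal E)\le L. \tag{16}$$

*Step 4: Points that the band must contain.* Fix $g$ and a sign $\sigma\in\{-1,1\}$. Let $Q^{(g)}$ be $Q^0$ with group $g$ returned to its benchmark law. Evaluating all quantities at $\eta_g$, set

$$(t,v,j)=(t_*,v_*,\sigma)\ \text{ if }h\ge\sqrt\kappa,\qquad (t,v,j)=(0,1,0)\ \text{ otherwise}.$$

In both cases $\sqrt\kappa\,v+\sqrt{1-\kappa}\,t=\omega_g$ and $t^2+v^2\ge1/12$. Let $U$ be uniform on the unit ball of $\mathbb R^k$ and independent of everything else, and put

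$$\tilde\eta=\eta_g+\frac{\sigma\lambda v\rho\,\zeta}{\sqrt{\kappa V}}+\frac U{\sqrt N}.$$

With probability $1-O(\rho)$, $\tilde\eta\in H_g$. On that event define $\tilde P=R_{\tilde\eta,j\theta(\tilde\eta)}$. The quantities $t_*,v_*,\kappa,V$ are uniformly continuous in $\eta$, so (10) and Lemma 1 give

$$\alpha_1(\tilde P)=\alpha_1(\eta_g)+\sigma\lambda\,\omega_g\rho\sqrt{V_g}+o(\rho). \tag{17}$$

Consider the subprobability law of the sample on the event $\{j_g=j\}$ under $Q_g^0$, given that the group's parameter equals $\tilde\eta$. Let $\Omega$ be its density relative to $R_{\eta_g}^N$, evaluated at the sample of group $g$. It is the product of three factors, which we bound under $Q^{(g)}$.

1. The probability of label $j$ at $\tilde\eta$ under $Q_g$ is at least $G^{t^2+v^2-1-\delta+o(1)}$.
2. By Lemma 2, the likelihood ratio $d\tilde P^N/dR_{\eta_g}^N$ is $G^{-\lambda^2(t^2+v^2)+o_p(1)}$.
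3. The weight from Step 2, evaluated at $\tilde\eta$, is at least $(1-2\epsilon)/\pi$. Applying Lemma 2 to numerator and denominator shows that $\mathcal L_\pm$ at $\tilde\eta$ is $G^{-\lambda^2t_*^2+o_p(1)}$. Since $\epsilon\le G^{-\delta}$, the weight is at least $1-o_p(1)$.

As $(1-\lambda^2)(t^2+v^2)\ge3\delta$, we conclude that $\Omega\ge G^{-1+\delta}$ with probability $1-o(1)$.

Let $\mathcal B_g=\{\tilde\eta\in H_g,\ \alpha_1(\tilde P)\notin C_g\}\cap\mathcal E$. Condition on $(x_g,w_g,\eta_g,U)$ with $\tilde\eta\in H_g$. By the definition of $\Omega$, the conditional mean of $\Omega1\{\mathcal B_g\}$ under $Q^{(g)}$ is at most the $Q^0$-probability of $\{\alpha_{g,1}\notin C_g\}\cap\mathcal E$, given $(x_g,w_g)$ and given that the group's parameter equals $\tilde\eta$.

Given $(x_g,w_g,\eta_g)$, the density of $\tilde\eta$ is at most $CN^{k/2}$ and vanishes beyond distance $C\rho$ from $\eta_g$. Its density given $(x_g,w_g)$ is therefore at most $CN^{k/2}\rho^k=CL^k$, while that of $\eta_g$ is at least $c_1$ on $H_g$. Integrating,

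$$E_{Q^{(g)}}\big[\Omega1\{\mathcal B_g\}\big]\le CL^k\,Q^0(\alpha_{g,1}\notin C_g,\ \mathcal E).$$

Combining this with the bound on $\Omega$, with (∗), and with (16),

$$\frac1G\sum_{g=1}^G\mathbb P_0(\mathcal B_g)\le CL^{k+1}G^{-\delta}+o(1)\to0.$$

This holds for both signs. Thus, on $\mathcal E$, all but $o_p(G)$ intervals contain both points in (17). Since $\omega_g\sqrt{V_g}\ge c$ and $\lambda<1$ is arbitrary, the first claim follows from (16).

For the second claim, take $\epsilon=0$, so that $Q^0=\mathbb P_0$, and repeat Steps 3 and 4 with $(t,v,j)=(0,1,0)$ in every group. *Q.E.D.*

PROOF OF THEOREM 2: To prove (i), fix $\mathbb P\in\mathcal P_G$ and let $\bar W=\sum_gE[W_g]$. By Lemma 4(ii) and the union bound,

$$\mathbb P\big(\text{some group passes and has }\alpha_{g,1}\notin\bar C_g\big)\le e^{-L}(1+\bar W)+CG^{-3}. \tag{18}$$

The $Y_m$ are independent, and $|Y_m|\le SG^{-\gamma}/2=1/2$ because $a\ge\gamma$. For $|y|\le1/2$ we have $e^{-y-y^2}\le1-y$, an elementary inequality used similarly by Cesa-Bianchi, Mansour, and Stoltz (2007). By Markov's inequality,

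$$\mathbb P\big((8)\text{ holds}\big)\le e^L\prod_{m=1}^M\big(1-E[Y_m]\big)\le e^{L-\bar W}. \tag{19}$$

The band fails only if the events in (18) and (19) both occur. Using (18) when $\bar W\le2L$ and (19) otherwise, the probability of failure is at most $e^{-L}(1+2L)+CG^{-3}\to0$.

To prove (ii), note that the $W_g$ are independent under $\mathbb P_0$ and have nonnegative means. By Lemma 5(iii),

$$\bar W=o(1),\qquad \mathrm{Var}\Big(\sum_mY_m\Big)\le C,\qquad \sum_mE[Y_m^2]\le C+\bar W^2.$$

So the left side of (8) is $O_p(1)$, and (8) holds with probability tending to one. By Lemma 5(ii), all but $o_p(G)$ groups pass. By Lemma 5(i), the continuity of $\omega$, and $2n/N\to1$, the half-length of $\bar C_g$ is $(1+o_p(1))\,\omega_gL\sqrt{V_g/N}$ uniformly in $g$.

To prove (iii), use $\bar C_g$ with $\sqrt\kappa$ in place of $\omega$. By Lemma 5(i) and (11), the probability that some interval fails is at most $2G\bar\Phi(L+L^{1/2}/2)+O(G^{-3})\to0$. *Q.E.D.*

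PROOF OF COROLLARY 1: The function $h$ is continuous and nondecreasing in $\gamma$, since in regime II its derivative has the sign of $\gamma(1+\kappa)-\kappa$.

If $\kappa<1/3$, then $h\ge\sqrt{1+\kappa}/2>\sqrt\kappa$. If $\kappa\ge1/3$ and $\gamma\le1/4$, then regime I applies and $h\le\sqrt\kappa$. This proves (i).

If $\kappa\ge(3-\sqrt5)/2$, then $\kappa\ge1/(3-\kappa)$, so $h=\sqrt\gamma$ for all $\gamma\ge\kappa$. Monotonicity gives (ii). *Q.E.D.*

## APPENDIX B: TOOLS

THEOREM 3—Gaussian Coupling: *Let $\xi_1,\dots,\xi_n$ be independent zero-mean random vectors in $\mathbb R^p$ with $\|\xi_i\|\le B$. For each $\Delta>0$, on a suitable extension of the probability space there is a zero-mean Gaussian vector $Y$, with the same covariance as $\sum_i\xi_i$, such that*

$$\Pr\Big(\Big\|\sum_{i=1}^n\xi_i-Y\Big\|>\Delta\Big)\le C_p\exp(-c_p\Delta/B),$$

*where $c_p,C_p>0$ depend only on $p$.*

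PROOF: This is Theorem 1.1 of Zaitsev (1987) combined with Strassen's theorem; see also Einmahl and Mason (1997). *Q.E.D.*

In our applications, $p\le2$, $B=O(N^{-1/2}\log^2N)$, and $\Delta=N^{-2/5}$, so the bound is $O(G^{-4})$.
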